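\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\so}{{\mathcal O}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\pn}[1]{{\mathbb P}^{#1}}
\newcommand{\Mat}{{\rm Mat}}
\newcommand{\G}{{\rm Grass}}
\newcommand{\rank}{{\rm rank}\,}
\newcommand{\qmin}{q_{\min}}

\title{Dynamic Pole Placement under Linear Constraints:\\
  The Minimal Order for Large Generic Complex Plants}
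\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
  We study pole placement over the complex numbers by dynamic
  compensators whose transfer matrix takes its values in an
  arbitrary linear space $\cL$ of matrices. One of two things
  happens. Either dynamics controls no larger generic plant than
  static feedback does, or, for all sufficiently large $n$, the
  least order which gives a generic plant with $n$ states a generic
  characteristic polynomial is exactly the least order allowed by a
  dimension count. The count is read off from the boundary of a
  compactification of $\cL$. For generic proper plants the least
  order is found for every $n$ if $\cL$ is generic or if the
  compensator is required to be diagonalizable.
\end{abstract}

\section{Introduction and motivating examples}

Consider a plant over $\C$ with $n\geq 0$ states, $m$ inputs and
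$p$ outputs,
\begin{equation}\label{plant}
  \dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
and let $G(s)=C(sI-A)^{-1}B+D$. The plant is called proper, and
strictly proper if $D=0$. Fix a linear subspace
$\cL\subset\Mat_{m\times p}$ of dimension $d\geq1$. Let $\cL_q$ be
the variety of proper rational matrices $F(s)$ of McMillan degree
$q$ whose values lie in $\cL$. These are the constrained
compensators of order $q$.

Write $\psi_F$ for the pole polynomial of $F$. The feedback
$u=F(s)y$ gives a closed loop whose characteristic polynomial
$\chi(F)$ is the monic multiple of
\begin{equation}\label{char}
  \det(sI-A)\,\psi_F(s)\,\det\bigl(I-G(s)F(s)\bigr).
\end{equation}
We regard $\chi(F)$ as defined when $\det(I-DF(\infty))\neq0$. It
then has degree $n+q$.

\begin{prob}\label{problem}
  For which $q$ is a generic monic polynomial of degree $n+q$ of
  the form $\chi(F)$ with $F\in\cL_q$? In particular, is there such
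  a $q$, and which is the least?
\end{prob}

For such $q$ the plant is called {\em generically pole assignable
in $\cL_q$}. Throughout, a generic point means any point of a
suitable nonempty Zariski open set. Let $\qmin(n)$ be the least $q$
for which the generic proper plant with $n$ states is generically
pole assignable in $\cL_q$, with $\qmin(n)=\infty$ if there is
none. For every plant a necessary condition is
\begin{equation}\label{count}
  \dim\cL_q\geq n+q .
\end{equation}
The following examples describe the earlier work on
Problem~\ref{problem}.

\begin{exmp}
  Let $q=0$. This is the problem of Kim, Rosenthal and
  Wang~\cite{KRW}, who introduced an arbitrary subspace $\cL$ in
  order to treat static output feedback~\cite{BB} and matrix
  extension problems~\cite{HRW} together. Working with $p=n$, they
  proved that a generic system is generically pole assignable if
  and only if $d\geq n$. Their tool is the closure $\bar\cL$ of
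  $\cL$ in a Grassmannian. For $d=2$ this variety has recently been
  studied in detail in~\cite{GGK}.
\end{exmp}

\begin{exmp}
  Let $\cL=\Mat_{m\times p}$. Brasch and Pearson~\cite{BP} showed
  that dynamic compensation places the poles of every minimal
  plant. Rosenthal~\cite{Ro} found the exact condition for a
  generic complex plant, namely $n\leq mp+q(m+p-1)$. This is
  \eqref{count}.
\end{exmp}

\begin{exmp}
  Let $\cL$ consist of the block diagonal matrices with blocks of
  sizes $m_i\times p_i$. This is decentralized control. Wang and
  Davison~\cite{WD} showed that the fixed modes are the only
  obstruction when the order is unrestricted; see~\cite{AR} for
  arbitrary sparsity patterns. Ravi, Rosenthal and Wang~\cite{RRW}
  proved that the dimension count is sharp for block diagonal
  compensators and generic complex plants. This is the closest
  earlier result. We know of no determination of the least order
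  for a general sparsity pattern, or for a general subspace.
\end{exmp}

\begin{exmp}
  Let $\cL=\C I_m$ with $m\geq2$, so that the same scalar controller
  acts in each channel. A scalar controller of degree $k$ has $2k+1$
  parameters and adds $mk$ poles to the loop. By \eqref{count} no
  plant with $n\geq2$ is generically pole assignable, whatever the
  order. Thus the theorem of Brasch and Pearson does not survive
  every constraint.
\end{exmp}

To describe the answer, let $\pi_k$ be the dimension of the variety
of principal parts
$$
R_1s^{-1}+\cdots+R_ks^{-k},\qquad R_j\in\cL,
$$
of McMillan degree $k$. The degree is the rank of the block Hankel
matrix $(R_{i+j-1})$, and the empty set has dimension $-\infty$.
Expansion into partial fractions gives
\begin{equation}\label{partial}
  \dim\cL_q=d+\max_{k_1+\cdots+k_l=q}\ \sum_{j=1}^l(1+\pi_{k_j}).
\end{equation}
The best number of parameters per state of the compensator is
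therefore
$$
a=a(\cL):=\sup_{k\geq1}\frac{1+\pi_k}{k}.
$$

The main result is Theorem~\ref{main}, which holds for every $\cL$.
If $a\leq1$, then no plant with more than $d$ states is generically
pole assignable. If $a>1$, then for all $q$ beyond a bound $q_0$
which depends only on $\cL$, condition \eqref{count} is necessary
and sufficient for the generic proper plant. The same is true for
the generic strictly proper plant with $n\geq\min(m,p)$. Hence for
$a>1$ and all large $n$,
$$
\qmin(n)=\min\{q\mid\dim\cL_q\geq n+q\}=\frac{n}{a-1}+O(1).
$$
We do not know whether the bound $q_0$ can be dropped in general,
and no claim is made about real compensators.

The proofs in~\cite{KRW,RRW,Ro} control the base locus of a central
projection. For a general subspace $q$ can be much larger than $n$,
and we argue differently. If $\chi$ is not dominant, a
Grauert--M\"ulich argument~\cite{OSS} produces a foliation on $\cL$
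tangent to a hypersurface $\det(I-PF)=0$. A positivity theorem of
Campana and P\u aun~\cite{CP} shows that this foliation contradicts
the maximality of $a$. The Grauert--M\"ulich argument was applied
to logarithmic tangent sheaves by Patel, Riedl and
Tseng~\cite{PRT}, and it was combined with foliations by Lehmann,
Riedl and Tanimoto~\cite{LRT}. The number $a$ is the Fujita
invariant known from Manin's conjecture, and the dimension count of
Section~\ref{Sec-compact} is familiar in that context~\cite{CLL,CLT}.

In Section~\ref{Sec-compact} we express $\dim\cL_q$ through the
boundary of $\bar\cL$. Section~\ref{Sec-main} proves the main
theorem, together with a result on individual plants.
Section~\ref{Sec-special} finds, for every $n$, the least order of
a diagonalizable compensator for generic proper plants, and treats
sparsity patterns. It also exhibits a subspace for which Jordan
blocks in the compensator are indispensable.
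Section~\ref{Sec-generic} computes $\qmin(n)$ for every $n$ when
$\cL$ is generic.

\section{Compactification and the number of parameters}
\label{Sec-compact}

Identify $F\in\Mat_{m\times p}$ with the point
$\{(Fy,y)\mid y\in\C^p\}$ of $\G(p,\C^{m+p})$, and let $\bar\cL$ be
the closure of $\cL$. Up to sign, the Pl\"ucker coordinates of $F$
are its minors of all sizes. The coordinate which belongs to the
empty minor vanishes exactly on $\bar\cL-\cL$.

The additive group $\cL$ acts on $\bar\cL$ through
$(u,y)\mapsto(u+F_0y,y)$, extending its action on itself by
translation. Choose an equivariant resolution $X\to\bar\cL$ which
is an isomorphism over $\cL$, with $X$ smooth and
projective~\cite{Kres}. Let $E_1,\ldots,E_\ell$ be the prime
divisors which make up $X-\cL$. They are invariant, and they form a
basis of the Picard group because $\cL$ is an affine space. Write
\begin{equation}\label{HK}
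  H=\sum_i r_iE_i,\qquad -K_X=\sum_i\rho_iE_i,
\end{equation}
where $H$ is the divisor of the empty minor and $K_X$ is the
divisor of a constant volume form on $\cL$. All $r_i$ are positive,
and $H$ is big and base point free.

A compensator $F$ is the same thing as a morphism $f:\pn1\to X$
with $f(\infty)\in\cL$. Since $\psi_F$ is the least common
denominator of the minors of $F$, its divisor is $f^*H$
(compare~\cite{MH}). For a vector $N=(N_1,\ldots,N_\ell)$ of
nonnegative integers let $\cM_N$ be the space of those $f$ with
$\deg f^*E_i=N_i$ for all $i$. They have order $\sum r_iN_i$.

\begin{lem}\label{curves}
  The space $\cM_N$ is nonempty and smooth of pure dimension
  $d+\sum\rho_iN_i$. For $f\in\cM_N$ the bundle $f^*T_X$ is globally
  generated, and the tangent space at $f$ is $H^0(f^*T_X)$.
\end{lem}

\begin{proof}
  The vector fields of the action generate $f^*T_X$ at a general
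  point of $\pn1$. Hence its line bundle summands have nonnegative
  degree. So it is globally generated and $H^1(f^*T_X)=0$.
  Smoothness, the tangent space and the dimension now follow from
  deformation theory and Riemann--Roch~\cite[II.1]{Krat}.

  Take a holomorphic arc which crosses $E_i$ transversally at a
  general point. It is a meromorphic germ with values in $\cL$; let
  $P_i(s)$ be its principal part. Adding a holomorphic germ with
  values in $\cL$ does not change the order of contact with any
  $E_j$, because the action $\cL\times X\to X$ pulls $E_j$ back to
  $\cL\times E_j$. Therefore
  $\sum_i\sum_{j=1}^{N_i}P_i(s-z_{ij})$, with distinct $z_{ij}$,
  belongs to $\cM_N$.
\end{proof}

\begin{cor}\label{dim}
  One has
  $$
  \dim\cL_q=d+\max\Bigl\{\sum\rho_iN_i\Bigm|\sum r_iN_i=q\Bigr\}
  \qquad\mbox{and}\qquad a=\max_i\frac{\rho_i}{r_i}.
  $$
\end{cor}

\begin{proof}
  The disjoint union of the $\cM_N$ of order $q$ maps bijectively
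  onto $\cL_q$. By this and \eqref{partial}, both sides of the
  second formula equal $\sup_{q\geq1}(\dim\cL_q-d)/q$.
\end{proof}

\begin{exmp}
  For block diagonal $\cL$ one may take
  $X=\prod\G(p_i,\C^{m_i+p_i})$. Then $r_i=1$, $\rho_i=m_i+p_i$ and
  $a=\max(m_i+p_i)$. If all nonzero matrices of $\cL$ have the same
  rank $r$, one may take $X=\pn d$, and $a=(d+1)/r$.
\end{exmp}

Put $I=\{i\mid\rho_i=ar_i\}$ and number the divisors so that
$1\in I$. By \eqref{HK},
\begin{equation}\label{adjoint}
  K_X+aH=\sum_i(ar_i-\rho_i)E_i\geq0 .
\end{equation}
Call a curve {\em moving} if its deformations pass through a
general point. Pseudoeffective divisors have nonnegative degree on
moving curves. By Lemma~\ref{curves} there is for each $i$ a curve
$\gamma_i$ meeting $\cL$ with $E_i\cdot\gamma_i=1$ and
$E_j\cdot\gamma_i=0$ for $j\neq i$. Its translates show that it is
moving.

We now bring in the plant. For $P\in\Mat_{p\times m}$ the function
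$\det(I-PF)$ is a linear combination of the minors of $F$. It
defines a divisor $\Theta_P\sim H$ on $X$. For log canonical and
purely log terminal (plt) pairs we refer to~\cite{KM}.

\begin{lem}\label{omega}
  Assume $a>1$. There is a nonempty Zariski open set
  $\Omega\subset\Mat_{p\times m}$ such that for $P\in\Omega$ the
  divisor $\Theta_P$ is prime, differs from all $E_i$, and
  $(X,\Theta_P)$ is plt.
\end{lem}

\begin{proof}
  Consider the divisor in $X\times\G(m,\C^{m+p})$ on which the two
  planes intersect nontrivially. Its fiber over the graph of $P$ is
  $\Theta_P$. Over $X$ it is a locally trivial bundle whose fiber is
  the Schubert divisor. The latter is normal and Gorenstein with
  rational, hence canonical, singularities. So the total space is
  normal with canonical singularities, and the same holds for its
  general fiber $\Theta_P$. By inversion of
  adjunction~\cite[Theorem~5.50]{KM} the pair $(X,\Theta_P)$ is plt.

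  If $d\geq2$, the nef and big divisor $\Theta_P$ is connected.
  Being normal, it is prime. If $d=1$, then $X=\pn1$ and $\rho_1=2$,
  so $a>1$ forces $r_1=1$ and $\Theta_P$ is one point. Finally a
  general $\Theta_P$ misses any given point of $X$, so it contains
  no $E_i$.
\end{proof}

\begin{defn}
  Assume $a>1$. A {\em fixed mode} of a plant is a common root of
  the polynomials $\chi(F)$ with constant $F\in\cL$. The plant is
  {\em admissible} if it has no fixed mode and $G(z)\in\Omega$ for
  some $z\in\C$.
\end{defn}

A constant plant $D\in\Omega$ is admissible. So is a generic
strictly proper plant with $\min(m,p)$ states. Indeed $G(0)$ is
then a generic matrix. Moreover the derivative of an eigenvalue of
$A+BFC$ at $F=0$ is $w^TB\dot FCv$, with $w,v$ normalized
eigenvectors of $A$. For a given $\dot F\neq0$ this is nonzero when
$B,C$ are generic.

For an admissible plant with $n$ states, the polynomial
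$\det(sI-A)\det(I-G(s)F)$ defines a section of
$\so_X(H)\boxtimes\so(n)$, and hence a divisor
$$
\Theta\subset X\times\pn1 .
$$
It contains no fiber $X\times\{z\}$: for finite $z$ because there
is no fixed mode, and for $z=\infty$ because the polynomial has
degree $n$ at $F=0$. Its general fiber is the prime divisor
$\Theta_{G(z)}$. Thus $\Theta$ is prime. On the graph of a
compensator it cuts out the zeros of \eqref{char}.

\section{Dominance of the characteristic map}\label{Sec-main}

We first show that the states of the plant cause no difficulty. By
an {\em effective family} of order $q$ we mean a smooth irreducible
variety $\cM$ with a morphism to $\cL_q$ such that every nonzero
tangent vector gives a nonzero variation $\dot F(s)$. By
Lemma~\ref{curves} the components of $\cM_N$ are effective
families.

\begin{lem}\label{add}
  Let $\cM$ be an effective family of order $q$. Assume that $\chi$
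  is dominant on $\cM$ for one plant with $n_1$ states, and let
  $n_1\leq n\leq\dim\cM-q$. Then $\chi$ is dominant on $\cM$ for the
  generic proper plant with $n$ states. If the given plant is
  strictly proper, this also holds for the generic strictly proper
  plant with $n$ states.
\end{lem}

\begin{proof}
  Dominance means that $d\chi$ is surjective somewhere, which is a
  Zariski open condition on the plant. By induction it suffices to
  add one state, keeping $D$, when $n_1+q<\dim\cM$.

  Choose $F\in\cM$ such that $d\chi$ is surjective and $\chi(F)$ has
  simple roots. Choose $\dot F\neq0$ in the kernel of $d\chi$. The
  corresponding variation of $\Phi_F=F(I-GF)^{-1}$ is
  $$
  \dot\Phi=(I-FG)^{-1}\dot F\,(I-GF)^{-1}\neq0 .
  $$
  Take a general $\lambda\in\C$ and vectors $v,w$ with
  $w^T\dot\Phi(\lambda)v\neq0$. Adding one state changes $G$ into
  $G+\epsilon vw^T/(s-\lambda)$ and the closed loop polynomial into
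  $$
  \chi(F)(s)\,\bigl(s-\lambda-\epsilon\,w^T\Phi_F(s)v\bigr).
  $$
  Near the chosen $F$ and $\epsilon=0$ its roots
  $s_0,s_1,\ldots,s_{n_1+q}$ are holomorphic in $(F,\epsilon)$. The
  $s_j$ with $j\geq1$ reduce to the old roots at $\epsilon=0$, and
  $s_0=\lambda+\epsilon w^T\Phi_F(\lambda)v+O(\epsilon^2)$. The
  functions $(s_0-\lambda)/\epsilon,s_1,\ldots,s_{n_1+q}$ have
  independent differentials on $\cM$ at $\epsilon=0$. The same is
  then true for small $\epsilon\neq0$.
\end{proof}

It remains to place the poles which the compensator itself brings
into the loop. For this we need two results on foliations.

A {\em foliation} on a smooth projective variety $Y$ is a saturated
subsheaf $\cF\subset T_Y$ closed under the Lie bracket. It is {\em
algebraic} if it is the kernel of the differential of a dominant
rational map. It is {\em tangent} to a prime divisor with local
equation $\theta$ if $v(\theta)$ is divisible by $\theta$ for all
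local sections $v$ of $\cF$.

\begin{thm}[Campana and P\u aun~\cite{CP}]\label{CP}
  Let $\cF$ be a foliation on a smooth complex projective variety
  $Y$.
  \begin{enumerate}
  \item If every nonzero torsion free quotient of $\cF$ has positive
    degree on a fixed moving curve, then $\cF$ is algebraic.
  \item Let $\Delta$ be a divisor with simple normal crossing
    support and rational coefficients in $[0,1]$, such that
    $K_Y+\Delta$ is pseudoeffective. Let $\cF$ be algebraic, and let
    $\Delta_\cF$ be obtained from $\Delta$ by deleting the
    components to which $\cF$ is tangent. Then $\Delta_\cF-c_1(\cF)$
    is pseudoeffective.
  \end{enumerate}
\end{thm}

Part~1 is \cite[Theorem~1.1]{CP}. Part~2 is a case of
\cite[Theorem~1.3]{CP}, by which every quotient of the orbifold
cotangent bundle of $(Y,\Delta)$ has pseudoeffective determinant.
To see this, note that along a component $x_1=0$ with coefficient
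$\delta$ the orbifold tangent bundle is spanned by
$x_1^\delta\partial_1,\partial_2,\ldots$. Its intersection with
$\cF$ therefore has determinant $c_1(\cF)-\Delta_\cF$.

The next lemma is the place where the maximality of $a$ is used.

\begin{lem}\label{positive}
  Assume $a>1$ and $P\in\Omega$. Let $\cF$ be an algebraic foliation
  on $X$ which is tangent to $\Theta_P$, and write
  $c_1(T_X/\cF)=\sum\nu_iE_i$. Then $\nu_i\geq r_i+1$ for all
  $i\in I$.
\end{lem}

\begin{proof}
  Let $\cF$ be defined by a dominant rational map $\phi$ from $X$ to
  a projective variety $Z$. Suppose that $\Theta_P$ dominates $Z$.
  At a general point of $\Theta_P$ both $\phi$ and its restriction
  to $\Theta_P$ are then submersions, so $\cF$ is not tangent to
  $\Theta_P$. Hence $\Theta_P$ does not dominate $Z$, and we can
  pull back from $Z$ a rational function $u\neq0$ which vanishes on
  $\Theta_P$.

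  Let $S$ be the polar divisor of $u$. Since $\cF$ annihilates $u$,
  it is tangent to every component of $S$. The divisor $S$ does not
  contain $\Theta_P$. It is linearly equivalent to the zero divisor
  of $u$, which does. So
  \begin{equation}\label{Spos}
    S\cdot\gamma_i\geq\Theta_P\cdot\gamma_i=r_i>0 .
  \end{equation}

  As all $r_i$ are positive, there are an integer $k>0$ and an
  effective divisor $R$ supported on $X-\cL$ with $S+R\sim kH$.
  Choose an integer $t\geq a$, a general $W\in|tH|$ and a small
  rational $\epsilon>0$, and put
  $$
  \Delta=\Theta_P+\epsilon(S+R)+\frac{a-1-k\epsilon}{t}\,W
  \ \sim_{\mathbb Q}\ aH .
  $$
  This divisor is effective because $a>1$. The pair $(X,\Delta)$ is
  log canonical, because $(X,\Theta_P)$ is plt, $S+R$ does not
  contain $\Theta_P$, and $|tH|$ has no base points.

  Let $X'\to X$ be a log resolution of $(X,\Delta)$, and let
  $\Delta'$ be the strict transform of $\Delta$ plus the reduced
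  exceptional divisor. Then $K_{X'}+\Delta'$ is the pullback of
  $K_X+\Delta$ plus an effective divisor. It is pseudoeffective by
  \eqref{adjoint}. Apply part~2 of Theorem~\ref{CP} on $X'$ and push
  forward to $X$. Since $\Delta_\cF\leq\Delta-\Theta_P-\epsilon S$,
  the class
  $$
  \Delta-\Theta_P-\epsilon S-c_1(\cF)
  =(K_X+aH)+\sum_j\nu_jE_j-H-\epsilon S
  $$
  is pseudoeffective. For $i\in I$ its degree on $\gamma_i$ is
  $\nu_i-r_i-\epsilon S\cdot\gamma_i$. By \eqref{Spos} the integer
  $\nu_i-r_i$ is positive.
\end{proof}

We can now treat an individual plant.

\begin{thm}\label{single}
  Assume $a>1$ and consider an admissible plant with $n$ states. If
  \begin{equation}\label{many}
    \sum_{i\in I}N_i\ \geq\ n+d^2+\sum_{i\notin I}r_iN_i ,
  \end{equation}
  then $\chi$ is dominant on every component $\cM$ of $\cM_N$. In
  particular the plant is generically pole assignable in $\cL_q$ for
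  $q=r_1(n+d^2)$.
\end{thm}

\begin{proof}
  Put $q=\sum r_iN_i$ and $Y=X\times\pn1$. Let $T\subset T_Y$ be the
  pullback of $T_X$, and let $\Gamma_f\subset Y$ be the graph of
  $f\in\cM$. By Lemma~\ref{curves} the map
  $$
  e:\cM\times\pn1\longrightarrow Y,\qquad (f,z)\longmapsto(f(z),z)
  $$
  is smooth. Hence a general $\Gamma_f$ is moving and avoids any
  given closed set of codimension two. It meets $\Theta$
  transversally, by generic smoothness of the reduced divisor
  $e^{-1}(\Theta)$ over $\cM$.

  {\em Step 1: the differential of $\chi$.} Let $\cE\subset T$ be
  the sheaf of those vector fields in $T$ which are tangent to
  $\Theta$, that is, the kernel of $T\to\so_\Theta(\Theta)$. The
  projection $\Theta\to\pn1$ is generically smooth. So outside a set
  of codimension two in $Y$, the points of $\Theta$ have local
  coordinates $x_1,\ldots,x_d,s$ in which $\Theta$ is $x_1=0$ and
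  $\cE$ is free on $x_1\partial_1,\partial_2,\ldots,\partial_d$.
  For general $f$ the restriction $\cE_f$ of $\cE$ to $\Gamma_f$
  therefore fits into an exact sequence
  $$
  0\longrightarrow\cE_f\longrightarrow f^*T_X\longrightarrow
  \bigoplus_{j=1}^{n+q}\C_{s_j}\longrightarrow0,
  $$
  where the $s_j$ are the closed loop poles. Up to nonzero factors,
  the induced map $H^0(f^*T_X)\to\C^{n+q}$ is the differential of
  $(s_1,\ldots,s_{n+q})$. It suffices to prove $H^1(\cE_f)=0$.

  The splitting type of $\cE_f$ is constant for $f$ in a dense open
  set $U\subset\cM$. As $\cE_f$ has rank $d$, some integer
  $h\in\{0,\ldots,d\}$ is not the degree of a summand. Let $\cS_f$
  be the sum of the summands of degree at least $h+1$, and let
  $\cQ_f=\cE_f/\cS_f$. The summands of $\cQ_f$ have degree at most
  $h-1$, so
  \begin{equation}\label{small}
    \deg\cQ_f\leq d(d-1).
  \end{equation}
  We have to show that $H^1(\cQ_f)=0$.

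  {\em Step 2: $\cS_f$ comes from $Y$.} The $\cS_f$ form a subbundle
  $\cS$ of $e^*\cE$ over $U\times\pn1$. Let $T_e$ be the relative
  tangent bundle of $e$. Differentiation along the fibers of $e$
  gives a bundle map
  $$
  T_e\otimes\cS\longrightarrow e^*\cE/\cS .
  $$
  On $\{f\}\times\pn1$ the bundle $T_e$ is the kernel of
  $H^0(f^*T_X)\otimes\so\to f^*T_X$, which is a sum of copies of
  $\so(-1)$. The summands of the source thus have degree at least
  $h$, and those of the target have degree at most $h-1$. The map
  vanishes, and $\cS$ is locally constant along the fibers of $e$.

  The nonempty fibers over $\cL\times\pn1$ are irreducible. Indeed,
  for $x\in\cL$, translation identifies
  $\cL\times\{f\mid f(z)=x\}$ with the open subset
  $\{f\mid f(z)\in\cL\}$ of $\cM$. So $\cS$ is pulled back from a
  rational section of a Grassmann bundle over $Y$. Let
  $\cF\subset T$ be the saturated subsheaf which this section
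  defines. Outside a set of codimension two, $\cF$ is a subbundle of
  $T$ and $\cF\cap\cE$ is a subbundle of $\cE$. For general $f$ the
  latter restricts to $\cS_f$ on $\Gamma_f$.

  {\em Step 3: the case $\cF\not\subset\cE$.} Since $\Theta$ is
  prime, the map $\cF\to\so_\Theta(\Theta)$ is now surjective
  outside a set of codimension two in $Y$. There $\cE+\cF=T$, so
  $\cE/(\cF\cap\cE)=T/\cF$. For general $f$ the bundle $\cQ_f$ is
  then a quotient of $f^*T_X$, and $H^1(\cQ_f)=0$ as required.

  {\em Step 4: the case $\cF\subset\cE$ does not occur.} Suppose
  $\cF\subset\cE$, and write
  $$
  c_1(T/\cF)=\sum_{i=1}^\ell\nu_iE_i+\nu_0\,[X\times\{z\}] .
  $$
  The constant vector fields generate $T/\cF$ at a general point, so
  this class is effective. Its degrees on the moving curves
  $\gamma_i\times\{z\}$ and $\{x\}\times\pn1$ show that
  $\nu_0,\ldots,\nu_\ell\geq0$.

  We claim that $\nu_i\geq r_i+1$ for $i\in I$. If $\cF=0$ this is
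  clear, as $\nu_i=\rho_i=ar_i$. Let $\cF\neq0$. The sheaf $\cE$ is
  closed under the Lie bracket, which therefore induces a linear map
  $\wedge^2\cF\to\cE/\cF$. On a general $\Gamma_f$ this is a map
  $\wedge^2\cS_f\to\cQ_f$, and it is zero by degrees. Hence $\cF$ is
  a foliation. A nonzero torsion free quotient of $\cF$ restricts on
  a general $\Gamma_f$ to a quotient of the ample bundle $\cS_f$, so
  it has positive degree. By part~1 of Theorem~\ref{CP}, $\cF$ is
  algebraic. For general $z$ we have $G(z)\in\Omega$, and $\cF$
  induces on $X\times\{z\}$ an algebraic foliation which is tangent
  to $\Theta_{G(z)}$ and whose normal sheaf has class
  $\sum_{i\geq1}\nu_iE_i$. The claim follows from
  Lemma~\ref{positive}.

  The claim and \eqref{many} give
  \begin{align*}
    \deg\cQ_f&=c_1(T/\cF)\cdot\Gamma_f-(n+q)
    =\sum_{i=1}^\ell(\nu_i-r_i)N_i+\nu_0-n\\
    &\geq\sum_{i\in I}N_i-\sum_{i\notin I}r_iN_i-n\ \geq\ d^2 .
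  \end{align*}
  This contradicts \eqref{small}.
\end{proof}

Lemma~\ref{add} turns this into the exact statement.

\begin{thm}\label{main}
  Let $\cL\subset\Mat_{m\times p}(\C)$ be any subspace of dimension
  $d\geq1$.
  \begin{enumerate}
  \item If $a(\cL)\leq1$, then no plant with $n>d$ states is
    generically pole assignable in any $\cL_q$.
  \item If $a(\cL)>1$, there is a number $q_0$, depending only on
    $\cL$, with the following property. For all $q\geq q_0$ and all
    $n$, the generic proper plant with $n$ states is generically
    pole assignable in $\cL_q$ if and only if $\dim\cL_q\geq n+q$.
    The same holds for the generic strictly proper plant when
    $n\geq\min(m,p)$.
  \end{enumerate}
\end{thm}

\begin{proof}
  By Corollary~\ref{dim} we have $\dim\cL_q\leq d+aq$. Together with
  \eqref{count} this proves part~1. The necessity in part~2 is
  \eqref{count} itself.

  Let $a>1$ and $\dim\cL_q\geq n+q$. Choose $N$ of order $q$ with
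  $\dim\cM_N=\dim\cL_q$. Then $N_i<r_1$ for $i\notin I$. Otherwise
  we could lower $N_i$ by $r_1$ and raise $N_1$ by $r_i$, which
  keeps the order and increases the dimension. With
  $c_0=r_1\sum_{i\notin I}r_i$ it follows that
  $$
  \sum_{i\notin I}r_iN_i\leq c_0,\qquad
  \sum_{i\in I}N_i\geq\frac{q-c_0}{\max r_i}.
  $$
  Put $q_0=c_0+(\min(m,p)+d^2+c_0)\max r_i$. For $q\geq q_0$
  condition \eqref{many} holds for plants with at most $\min(m,p)$
  states. Apply Theorem~\ref{single} to an admissible constant
  plant, and to an admissible strictly proper plant with $\min(m,p)$
  states. Lemma~\ref{add} then gives the two assertions.
\end{proof}

\begin{cor}\label{order}
  Assume $a>1$. Then $\qmin(n)$ is finite for every $n$. For
  $n\geq d+(a-1)q_0$ it is the least $q$ with $\dim\cL_q\geq n+q$,
  and
  $$
  \frac{n-d}{a-1}\ \leq\ \qmin(n)\ <\ \frac{n-d}{a-1}+r_1 .
  $$
\end{cor}

\begin{proof}
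  We have $\dim\cL_q\leq d+aq$, with equality when $r_1$ divides
  $q$. So \eqref{count} forces $q\geq(n-d)/(a-1)$, and it holds for
  every nonnegative multiple of $r_1$ in this range. Now apply
  Theorem~\ref{main}.
\end{proof}

\section{The minimal order in some special situations}
\label{Sec-special}

Call a compensator {\em diagonalizable} if the state matrix of a
minimal realization is diagonalizable. Equivalently,
\begin{equation}\label{diag}
  F(s)=F_0+\sum_{j=1}^l\frac{R_j}{s-z_j},\qquad F_0,R_j\in\cL,
\end{equation}
with distinct $z_j$. Its order is $\sum\rank R_j$. Let $\delta_k$
be the dimension of the variety of matrices of rank $k$ in $\cL$.
Within this class no lower bound on the order is needed.

\begin{thm}\label{diagonalizable}
  For every $\cL$ and every $n$, the least order for which the
  generic proper plant with $n$ states is generically pole
  assignable by diagonalizable compensators is
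  $$
  \min\Bigl\{k_1+\cdots+k_l\Bigm|l\geq0,\ k_j\geq1,\
  d+\sum_j(1+\delta_{k_j}-k_j)\geq n\Bigr\}.
  $$
  If this set is empty, no order suffices.
\end{thm}

We use the following theorem of Helton, Rosenthal and
Wang~\cite{HRW}: if a subspace $T\subset\Mat_{k\times k}$ has
dimension at least $k$ and contains a matrix of nonzero trace, then
the characteristic polynomial is dominant on a generic translate of
$T$. The passage from this to a multiplicative problem
follows~\cite{RW}.

\begin{proof}
  The compensators \eqref{diag} with $\rank R_j=k_j$ depend on
  $d+\sum(1+\delta_{k_j})$ parameters. This gives the lower bound.

  Take a minimizing list, and let $q=\sum k_j$. Then
  $\delta_{k_j}\geq k_j$ for all $j$, since otherwise $k_j$ could be
  omitted. Let $Y_j$ be the smooth part of a component of largest
  dimension of the variety of matrices of rank $k_j$ in $\cL$. With
  $R_j\in Y_j$, formula \eqref{diag} defines an effective family of
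  dimension at least $n+q$. By Lemma~\ref{add} it suffices to find a
  constant plant for which $\chi$ is dominant on it.

  Fix $R_j\in Y_j$ and put $k=k_j$. The tangent space $T_j$ of the
  cone $Y_j$ at $R_j$ contains $R_j$. For generic
  $V\in\Mat_{k\times m}$ and $U\in\Mat_{p\times k}$ the matrix
  $VR_jU$ is invertible. Also $\dim VT_jU\geq k$, because the
  diagonal entries are $k$ generic functionals of rank one, and
  such functionals span the dual of $T_j$. Normalize $V$ so that
  $VR_jU=I$.

  The theorem just quoted applies to $VT_jU$. It yields a matrix
  with distinct eigenvalues at which the derivative of the
  eigenvalues along $VT_jU$ is surjective. In the eigenbasis of that
  matrix, $VT_jU$ projects onto the diagonal matrices. Let $\Lambda$
  be diagonal in this basis, with distinct nonzero entries, and put
  $P=U\Lambda V$. For $R$ near $R_j$ the nonzero eigenvalues of $PR$
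  are those of $\Lambda VRU$. They are distinct, and their
  differentials $\Lambda_{ii}(V\dot RU)_{ii}$ are independent on
  $T_j$. These properties are Zariski open in $P$, so one matrix $P$
  serves for all $j$.

  Take the constant plant $\epsilon P$ and substitute
  $s=z_j+\epsilon\sigma$. Then
  $$
  \det(I-\epsilon PF(s))=\det(I-PR_j/\sigma)+O(\epsilon).
  $$
  The $q$ closed loop poles are thus $z_j+\epsilon\sigma_{ji}$,
  where the $\sigma_{ji}$ are holomorphic in $(F,\epsilon)$ and
  reduce at $\epsilon=0$ to the nonzero eigenvalues of $PR_j$. Their
  Jacobian with respect to $R_1,\ldots,R_l$ has rank $q$ at
  $\epsilon=0$, and hence for small $\epsilon\neq0$.
\end{proof}

The case $l=0$ is the static criterion $d\geq n$ of~\cite{KRW}. The
next example shows that Theorem~\ref{main} cannot be deduced from
Theorem~\ref{diagonalizable}.

\begin{exmp}
  Let $\cL$ be the three dimensional space of matrices
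  $$
  \begin{bmatrix}xI_2&W\\ W^T&0\end{bmatrix}\in\Mat_{5\times5},
  \qquad W=\begin{bmatrix}y&z&0\\0&y&z\end{bmatrix}.
  $$
  If $(y,z)\neq0$, both $W$ and $W^TW$ have rank two, and the matrix
  has rank four. The remaining nonzero matrices have rank two. So
  $\delta_2=1$, $\delta_4=3$, and diagonalizable compensators of any
  order fail for every plant with $n\geq4$.

  Now give $x$ a double pole and $y,z$ at most simple poles at
  $s=0$. These principal parts have four parameters. The nonzero
  entries of the Hankel matrix lie in two rows and two columns, and
  its rank is four. Hence $\pi_4\geq4$ and $a\geq5/4$. By
  Corollary~\ref{order}, generic proper plants of every size are
  generically pole assignable once the compensator may have Jordan
  blocks.
\end{exmp}

For a sparsity pattern, the longest row and the longest column
determine the least order up to a factor of two.

\begin{thm}\label{pattern}
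  Let $\cL$ consist of all matrices supported on $d$ prescribed
  positions. Let $\alpha$ be the largest number of these positions
  in a row, and $\beta$ the largest number in a column. Then for all
  $n\geq d$,
  $$
  \frac{n-d}{\alpha+\beta-1}\ \leq\ \qmin(n)\ \leq\
  \left\lceil\frac{n-d}{\max(\alpha,\beta)}\right\rceil .
  $$
\end{thm}

\begin{proof}
  The matrices supported on one row or one column show that
  $\delta_1\geq\max(\alpha,\beta)$. Theorem~\ref{diagonalizable}
  gives the upper bound.

  For the lower bound it suffices, by Lemma~\ref{curves}, to prove
  $\deg f^*T_X\leq(\alpha+\beta)q$ for each $f$ of order $q$. Let
  $\cU$ and $\cV$ be the pullbacks to $\pn1$ of the dual
  tautological bundle and of the quotient bundle of the
  Grassmannian. Both are globally generated of degree $q$, so their
  subbundles have degree at most $q$. Away from the poles of $F$
  they have frames indexed by the columns and by the rows,
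  respectively. In these frames $f^*T_X\subset\cU\otimes\cV$ is the
  constant subspace $\cL$.

  Let $J_i$ be the set of free positions in row $i$, and order the
  rows so that $|J_1|\geq|J_2|\geq\cdots$. Let $\cV_i$ be the
  subbundle generically spanned by the first $i$ frame vectors of
  $\cV$. Let $\cU_J$ be the subbundle generically spanned by the
  frame vectors of $\cU$ indexed by $J$. Filtering $f^*T_X$ by its
  intersections with the $\cU\otimes\cV_i$ gives
  $$
  \deg f^*T_X\leq\sum_i|J_i|\deg(\cV_i/\cV_{i-1})
  +\sum_i\deg\cU_{J_i}.
  $$
  By summation by parts the first sum is at most $\alpha q$. The
  sequence
  $0\to\cU_{J\cap J'}\to\cU_J\oplus\cU_{J'}\to\cU_{J\cup J'}$ is
  exact, and its last map is generically surjective. So the second
  sum does not decrease when two sets are replaced by their union
  and their intersection. Repeating this we reach a chain of sets in
  which each column occurs as often as before. The chain has at most
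  $\beta$ nonempty members, so the second sum is at most $\beta q$.
\end{proof}

\begin{exmp}
  Let $\cL$ be the space of $m\times m$ matrices with zero diagonal,
  so that $\alpha=\beta=m-1$. A matrix $vw^T$ lies in $\cL$ exactly
  when $v$ and $w$ have disjoint supports, whence $\delta_1=m-1$.
  Compensators with $q$ distinct poles therefore need
  $q\geq(n-d)/(m-1)$. On the other hand
  $\delta_k\geq k(2m-k)-m$, and $k=\lceil\sqrt m\,\rceil$ gives
  $a-1\geq2m-2\sqrt m-2$. For large $m$, and $n$ large in terms of
  $m$, repeated poles reduce the order almost by half.
\end{exmp}

\section{The minimal order for a generic subspace}
\label{Sec-generic}

For a generic constraint the answer is explicit and holds for all
$n$. By transposition we may assume $m\leq p$.

\begin{thm}\label{generic}
  Let $m\leq p$ and let $\cL\subset\Mat_{m\times p}$ be a generic
  subspace of dimension $d=mp-c\geq1$. Put $g(k)=k(m+p-1-k)-c+1$.
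  Then for every $n$,
  $$
  \qmin(n)=\min\Bigl\{k_1+\cdots+k_l\Bigm|l\geq0,\ 1\leq k_j\leq m,\
  d+\sum_jg(k_j)\geq n\Bigr\}.
  $$
  In particular $\qmin(n)$ is finite for all $n$ if and only if
  $d\geq m$.
\end{thm}

\begin{proof}
  By Bertini's theorem $\cL$ is transversal to the manifold of
  matrices of rank $k$ for $1\leq k\leq m$, and it meets this
  manifold when $k(m+p-k)>c$. In a minimizing list all $g(k_j)$ are
  positive. Hence $\delta_{k_j}=k_j(m+p-k_j)-c$ and
  $g(k_j)=1+\delta_{k_j}-k_j$. Theorem~\ref{diagonalizable} shows
  that $\qmin(n)$ is at most the stated minimum.

  For the converse we must count poles of higher order. Fix a
  nilpotent $k\times k$ matrix $J$ with largest Jordan block of size
  $t$, and let $\kappa_i$ be the number of its blocks of size at
  least $i$. Let $\Pi_J$ be the set of principal parts
  $C'(sI-J)^{-1}B'$ with values in $\Mat_{m\times p}$ and with
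  $(J,B',C')$ minimal. It is empty unless $\kappa_1\leq m$. The pair
  $(B',C')$ is unique up to the free action of the centralizer of
  $J$, so
  $$
  \dim\Pi_J=(m+p)k-\sum_{i=1}^t\kappa_i^2
  =\sum_{i=1}^t\kappa_i(m+p-\kappa_i).
  $$
  By the Smith--McMillan form, $\Pi_J$ is a single orbit under left
  and right multiplication by invertible matrices of power series,
  followed by taking the principal part. In particular it is smooth.

  Consider the map $\Pi_J\to(\Mat_{m\times p}/\cL)^t$ given by the
  coefficients, at a point which maps to zero. Let
  $R\in\cL-\{0\}$ be the coefficient of $s^{-t}$. For $0\leq i<t$
  and all constant square matrices $U,V$, the orbit has a tangent
  vector of the form $(UR+RV)s^{i-t}+O(s^{i-t+1})$. By
  transversality the matrices $UR+RV$ span $\Mat_{m\times p}/\cL$.
  So the map is a submersion at this point. The principal parts in
  $\Pi_J$ with values in $\cL$, if there are any, thus form a
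  variety of dimension $\dim\Pi_J-ct$, and
  $$
  1+(\dim\Pi_J-ct)-k=1+\sum_{i=1}^t\bigl(g(\kappa_i)-1\bigr)
  \leq\sum_{i=1}^tg(\kappa_i),\qquad\sum_{i=1}^t\kappa_i=k .
  $$
  By \eqref{partial}, condition \eqref{count} therefore produces a
  list with $\sum k_j=q$ and $d+\sum g(k_j)\geq n$. This proves the
  formula. The last assertion holds because the largest value of $g$
  on $\{1,\ldots,m\}$ is $g(m)=d-m+1$.
\end{proof}

For $c=0$ the best choice is $k_j=1$, and one recovers the
condition $n\leq mp+q(m+p-1)$ of~\cite{Ro}. The generic situation
of~\cite{KRW} is $m=p=d$. There, for $m\geq2$, we have
$g(m-1)=g(m)=1$ and $g(k)<0$ for smaller $k$. Hence
$$
\qmin(n)=(m-1)(n-m)\qquad\mbox{for all } n\geq m :
$$
each state of the plant beyond the static range costs exactly $m-1$
states in the compensator.

\end{document}
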